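\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\sg}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Difference Target Propagation through Bits:\\
Every Flip Arrives, and the Output Moves Halfway}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Difference Target Propagation through Bits}
\institute{}
\maketitle

\begin{abstract}
Difference target propagation was designed to work when units exchange bits, but
its guarantees assume differentiable layers. We ask how much of a target comes
true after it has been sent down through a stack of sign layers and the weights
have been updated. For wide random networks of any fixed depth we give an exact
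answer. Each layer acts as a digital repeater: every bit flip that an example's
targets request above the first layer takes place, even if only the first layer is
trained. The decoders need not be approximate inverses, and any fixed positive
alignment with the forward weights is enough. Many unrequested flips also occur,
and they cancel exactly half of the effect. Training the layers below the top one
therefore moves the output by one half of the requested distance, whatever the
depth, the decoders and the learning rates. As a consequence, a single update fits
any fixed set of pairwise non-parallel inputs to any prescribed accuracy. The step
that defines the top target must not be too small: with $M$ hidden layers of width
$n$, the sharp threshold is $n^{-1/(4^M-2)}$.
\end{abstract}

\section{Introduction}

Difference target propagation (DTP) was introduced by Lee, Zhang, Fischer and
Bengio~\cite{lee} as a way of assigning credit where derivatives are of no use.
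Each layer receives a target from the layer above through a decoder, and the
decoder's reconstruction error is subtracted. In one of their experiments two
layers are joined by a cable that carries only signs, in both directions, and the
method still trains the layer behind it. Their two theorems do not cover this
experiment. Both are Taylor expansions, one for exact inverses and one for
decoders whose Jacobians satisfy $\|I-J_fJ_g\|<1$.

Later theory has kept the Jacobians. It relates targets to Gauss--Newton
steps~\cite{meulemans,bengio20}, regularized inverses~\cite{roulet},
gradients~\cite{ernoult} and trust regions~\cite{castiglione}, and studies their
scaling at infinite width~\cite{ishikawa}. Targets for hard-threshold units have
been set heuristically~\cite{friesen}. The guarantees that we know for such units
concern the straight-through estimator~\cite{yin,jeong,ste}, whose feedback is
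real-valued and linear in the error. We know of no theorem that carries a
difference target across even one sign layer.

Across such a layer a target is a list of bits to flip. This suggests a concrete
question: \emph{after the weights are updated, which of the requested flips take
place, and how far does the output move?} In a linear network the effect of a
target is multiplied by the learning rate and by one factor for each decoder that
it has passed through. One might expect quantization to add further losses. We
show that it removes these factors altogether.

The reason lies in the difference correction. It keeps each target close to the
current activation, so flips are requested only from units that are already very
close to their threshold. A poor decoder gives these units only a weak push, but a
weak push is enough. Each of them then changes its output by the full amount, and
the next layer receives the request at full strength. Bengio~\cite{bengio14}
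suggested that discrete representations should be error-correcting, and our
results give one precise sense in which this holds for credit assignment.

Several ingredients are known. Random sign layers turn a fraction $\nu$ of flipped
inputs into a fraction of order $\sqrt\nu$ of flipped outputs, which is the source
of their sensitivity to noise~\cite{blumenfeld,lisaad,jonasson}. The linear
response of differences of signs underlies one-bit compressed
sensing~\cite{friedlander}. Our proofs condition on earlier matrix products, as in
approximate message passing~\cite{bolthausen,rangan} and in the study of
adversarial examples in random networks~\cite{montanari}. Here we have to follow a
signal that occupies a vanishing fraction of the flipped bits, which are themselves
a vanishing fraction of all bits.

Section~\ref{sec:model} defines the model. We then show that the requested flips
take place (Section~\ref{sec:flips}), compute the motion of the output and the
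critical step size (Section~\ref{sec:half}), and treat batches
(Section~\ref{sec:batch}). Section~\ref{sec:examples} gives examples. All proofs
are in the Appendix.

\section{Target Propagation through Bits}

\subsection{Formulating the question}\label{sec:model}

We use the discretized layer and decoder of~\cite[Section~3.2]{lee} between every
two hidden layers, with $\sg$ taking the values $\pm1$:
\begin{equation}
f_i(h)=\tanh(W_i\sg(h)),\qquad g_i(h)=\tanh(V_i\sg(h)),\qquad i=2,\dots,M .
\end{equation}
There are $M\ge2$ hidden layers of width $n$. With $b_0=x\in\mathbb R^{n_0}$, the
forward pass is
\begin{equation}
z_i=W_ib_{i-1},\quad h_i=\tanh(z_i),\quad b_i=\sg(h_i),\quad F(x)=\ip{w}{b_M}.
\end{equation}
The entries of $W_1$ are independent $N(0,1)$, and $w\sim N(0,I/n)$. These and the
pairs $(W_i,V_i)$ are mutually independent. We say \emph{with high probability}
for ``with probability tending to one as $n\to\infty$''. For some constant $K$ and
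each $i\ge2$ we assume the following.
\begin{enumerate}
\item[(H1)] $(W_i,V_i)$ has the same law as $(UW_iO^T,OV_iU^T)$ for all orthogonal
$U,O$.
\item[(H2)] $\|W_i\|,\|V_i\|\le K$ with high probability, and
$\tr(W_i^TW_i)/n\to1$ in probability.
\item[(H3)] $\tau_i:=\tr(W_iV_i)/n\ge1/K$ with high probability.
\end{enumerate}
Only (H3) says anything about the quality of the decoder, and $K$ may be as large
as we like. A trace condition of this kind was proposed for smooth layers
in~\cite{shibuya}.

Fix unit vectors $x^1,\dots,x^N$ with $|\ip{x^a}{x^c}|<1$ for $a\ne c$. Those with
index in a nonempty set $T$ are training inputs, with fixed labels $y^a$ and errors
$e^a=y^a-F(x^a)$. The others are test inputs, for which we put $e^a=0$. We assume
that no test input is orthogonal to all training inputs. A superscript $a$ marks
quantities computed from $x^a$.

The top target is obtained by differentiating the loss $\frac12(y-F)^2$ with
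respect to the top bits, as in~\cite[Section~3.3]{lee}. The others are difference
targets:
\begin{equation}\label{eq:targets}
\hat h_M^a=h_M^a+\hat\eta\,e^aw,\qquad
\hat h_{i-1}^a=h_{i-1}^a+g_i(\hat h_i^a)-g_i(h_i^a).
\end{equation}
Each hidden layer takes one gradient step on its local squared loss:
\begin{equation}\label{eq:update}
W_i'=W_i+\eta_i\sum_{c\in T}
\big[\tanh'(z_i^c)\odot(\hat h_i^c-h_i^c)\big]
\frac{(b_{i-1}^c)^T}{\|b_{i-1}^c\|^2}.
\end{equation}
The learning rates $\eta_1>0$ and $\eta_2,\dots,\eta_M\ge0$ are fixed. The readout
$w$ is not trained, so any progress is due to the hidden layers. We write $z_i'$,
$b_i'$ and $F'$ for the forward pass with the new weights.

Everything except $n$ and $\hat\eta$ is held fixed, and
$\hat\eta=\hat\eta_0n^{-\beta}$ with $\hat\eta_0>0$ and $|\beta|<1/2$. In this range
the top target requests many flips, but a vanishing fraction of the layer. Two
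sequences of scales appear:
\begin{equation}\label{eq:scales}
\epsilon_M=\hat\eta/\sqrt n,\quad \epsilon_{i-1}=\sqrt{\epsilon_i}\,;
\qquad \nu_1=\epsilon_1,\quad \nu_{i+1}=\sqrt{\nu_i}\,.
\end{equation}
For positive quantities, $X\asymp Y$ means that $X/Y$ and $Y/X$ are both $O_P(1)$.

\subsection{Which flips take place}\label{sec:flips}

We begin with one example and drop the superscript. The \emph{requested} and the
\emph{actual} flips in layer $i$ are
\begin{equation}
S_i=\{j:\sg(\hat h_{i,j})\ne b_{i,j}\},\qquad S_i'=\{j:b'_{i,j}\ne b_{i,j}\}.
\end{equation}
The set $S_i$ is all that the layers below learn about the target $\hat h_i$.

\begin{theorem}\label{thm:flips}
Let $N=1$. With high probability,
\begin{equation}
S_i\subseteq S_i'\qquad\text{for every } i=2,\dots,M .
\end{equation}
Moreover, $|S_i|\asymp n\epsilon_i$ and $|S_i'|\asymp n\nu_i$ for every $i$, and for
$i\ge2$,
\begin{equation}\label{eq:fail}
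\frac{\|\hat h_i-f_i(\hat h_{i-1})\|}{\|\hat h_i-h_i\|}\longrightarrow\infty
\quad\text{in probability.}
\end{equation}
\end{theorem}

No requested flip is lost, even when $\eta_2=\dots=\eta_M=0$, so that the request
has to travel to the bottom of the network and back. On the other hand, Theorem~2
of~\cite{lee} states that the ratio in~\eqref{eq:fail} is below one for smooth
layers with good decoders. For bits this fails for every decoder in our class.
Distance to the target is dominated by flips that nobody requested, and so it does
not detect that the request was carried out.

The proof shows that, up to terms of smaller order, the new pre-activation is
\begin{equation}\label{eq:picture}
z_i'\approx z_i+\kappa\,\big(\sg(\hat h_i)-b_i\big)+\sigma\Gamma .
\end{equation}
Here $\Gamma$ is a standard Gaussian vector and $\sigma\asymp\nu_i$. The coefficient
$\kappa>0$ depends on the decoders and learning rates, but it does not vanish as
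$n$ grows. On $S_i$ the three terms have sizes $\epsilon_i$, $\kappa$ and $\nu_i$, so
the middle one decides the sign and the value of $\kappa$ is forgotten.

\subsection{How far the output moves}\label{sec:half}

If exactly the requested flips took place in the top layer, the output would change
by
\begin{equation}
R=\ip{w}{\sg(\hat h_M)-b_M}.
\end{equation}
The unrequested flips alter this in a simple way. The noise in~\eqref{eq:picture},
acting alone, would flip a set of units whose total effect has mean zero. Since
$\nu_i\gg\epsilon_i$, that set already contains half of $S_i$. The middle term adds
the other half, and only this half has a net effect. The loss does not compound
with depth, because half of the signal is still enough to flip all of $S_{i+1}$.

\begin{theorem}\label{thm:half}
Let $N=1$. Then $R=(\sqrt{2/\pi}+o_P(1))\,\hat\eta e$, and
\begin{equation}\label{eq:half}
F'(x)-F(x)=\Big(\frac12+\eta_M+o_P(1)\Big)R+\varsigma\,\big(Z+o_P(1)\big),
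\end{equation}
where $Z$ is standard normal and independent of $e$, and
$\varsigma\asymp n^{-(1+2\beta)/4^M}$. Put
\begin{equation}
\beta_*=\frac1{4^M-2}.
\end{equation}
If $\beta<\beta_*$, then $(F'(x)-F(x))/R\to\frac12+\eta_M$ in probability. If
$\beta>\beta_*$, the probability that the update lowers the loss tends to $\frac12$.

If $\eta_2=\dots=\eta_M=0$ and (H3) is weakened to $|\tau_i|\ge1/K$, then
\eqref{eq:half} holds with $\frac12\prod_{i=2}^M\sg(\tau_i)$ in place of
$\frac12+\eta_M$.
\end{theorem}

The term $\eta_M$ is the ordinary contribution of the top hidden layer, whose target
crosses no cable. All the other layers together contribute $\frac12$, whether one of
them is trained or all of them. Each decoder affects this gain only through the
sign of its trace.

The theorem also adds a lower limit to the usual requirement that $\hat\eta$ be
small. For $0<\beta<\beta_*$ the loss decreases with high probability. For
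$\beta>\beta_*$ every requested flip still takes place, but the direction in which
the output moves is a coin toss.

\subsection{Training on a batch}\label{sec:batch}

With several examples, each one also feels the pushes meant for the others. A unit
that is close to its threshold on one input is usually far from it on another. A
weak push therefore has its full effect on the example that asked for it, and only
a proportionally weak effect on the rest. Lowering the learning rates suppresses
the interference and leaves the intended effect intact.

\begin{theorem}\label{thm:batch}
Let $\beta<\beta_*$ and $\bar\eta=\max_i\eta_i$. There is a constant $C$, depending
only on $M$, $K$ and the inputs, such that for every training or test input $x^a$,
\begin{equation}
\left|\frac{F'(x^a)-F(x^a)}{\hat\eta}-\frac{e^a}{\sqrt{2\pi}}\right|
\le C\bar\eta\sum_{c\in T}|e^c|+o_P(1).
\end{equation}
In particular, let $\hat\eta=\sqrt{2\pi}$, train only the first layer, and let
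$\eta_1\to0$ sufficiently slowly as $n\to\infty$. Then one update gives
$F'(x^a)\to y^a$ on every training input and $F'(x^a)-F(x^a)\to0$ on every test
input, in probability.
\end{theorem}

The inputs need not be linearly independent, no linear system is solved, and the
step $\sqrt{2\pi}$ is the same for all data, depths and decoders. The update is pure
memorization. It resembles interpolation by a kernel with a narrow spike on its
diagonal~\cite{haas}, although here the spike is made by the learning rule. The
learning rates of the lower layers bound how much one example affects another, and
have no limiting effect on the response of an example to its own error.

\section{Examples}\label{sec:examples}

\subsection{Decoders that satisfy the assumptions}

Let $W$ be a uniformly random orthogonal matrix, or have independent $N(0,1/n)$
entries. Assumptions (H1)--(H3) hold for the tied decoder $V=W^T$ and for the
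regularized inverse $V=(W^TW+\lambda I)^{-1}W^T$ with fixed $\lambda>0$. They also
hold for $V=V_0+10^{-6}\,W^T$, where $V_0$ is an independent Gaussian or orthogonal
matrix with the same scaling, although this decoder is almost entirely noise.

They hold as well for a decoder that has just begun to learn. For orthogonal $W$ and
standard Gaussian $\xi$, the loss $\E\|V\sg(W\xi)-\xi\|^2$ has gradient
$2(V-\sqrt{2/\pi}\,W^T)$. One gradient step of any fixed positive size from an
independent random orthogonal $V_0$ therefore gives a pair in our class. By
Theorem~\ref{thm:half}, further training of this decoder does not change the
limiting gain.

\subsection{Comparison with real-valued transmission}

Replace $\sg$ and $\tanh$ by the identity, and train only the first layer on one
example. Then $R=\hat\eta e\|w\|^2$ and
$F'(x)-F(x)=\eta_1\hat\eta e\,w^TW_M\cdots W_2V_2\cdots V_Mw$. By (H1) and independence
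the normalized trace of this product factorizes in the limit, so the gain is
$\eta_1\tau_2\cdots\tau_M+o_P(1)$. With $M=4$ and $\eta_1=\tau_i=0.1$ it is $10^{-4}$.
With the same matrices and bits on every link it is $\frac12$.

The price of bits is noise. Table~\ref{tab:exp} shows that it vanishes very slowly
in deep networks, so our limits should not be read as numerical predictions at
practical widths.

\begin{table}[ht]
\centering
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
\hline
$M$ & $|S_M|$ & $|S_1|$ & $|S_M'|$ & $\varsigma$ & $\beta_*$\\
\hline
2 & $n^{1/2}$ & $n^{3/4}$ & $n^{7/8}$ & $n^{-1/16}$ & $1/14$\\
3 & $n^{1/2}$ & $n^{7/8}$ & $n^{31/32}$ & $n^{-1/64}$ & $1/62$\\
4 & $n^{1/2}$ & $n^{15/16}$ & $n^{127/128}$ & $n^{-1/256}$ & $1/254$\\
\hline
\end{tabular}
\vspace{2mm}
\caption{Orders of magnitude given by Theorems~\ref{thm:flips} and~\ref{thm:half}
for constant $\hat\eta$, and the critical exponent.}
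\label{tab:exp}
\end{table}

\section{Conclusion}

Difference targets can cross any fixed number of sign layers, by a mechanism that
has no counterpart in the linearized theory. The difference correction selects units
at their thresholds, and the thresholds restore the signal in each layer. The result
is a universal gain of one half, a one-step fit of the training set, and a sharp
lower limit on the target step.

Our results concern one update from a random initialization, at fixed depth and batch
size. Decoders trained on data with the exact loss of~\cite{lee} need not satisfy
(H1), and we have not treated them. The behavior over many updates, during which the
number of units near their thresholds may change, is also open.

\appendix
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{\huge Appendix}

We show that within a layer every unit is the same explicit function of its own
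Gaussian variables and of finitely many shared random parameters.
Appendix~\ref{app:tools} collects two standard tools, Appendix~\ref{app:unit} studies
one such unit, and Appendix~\ref{app:passes} proves the representation. The theorems
then follow.

We write $X=\tilde O(Y)$ if $|X|\le Y\log^Cn$ with high probability for some $C$. A
quantity is \emph{negligible} if it is $O_P(n^{-c})$ for some $c>0$.
By~\eqref{eq:scales}, $\epsilon_i\le\nu_i$, and the following are negligible:
\begin{equation}\label{eq:negl}
\nu_i,\qquad \frac1{n\epsilon_i},\qquad
\frac1{\sqrt n\,\epsilon_i}\ \ (i<M),\qquad \frac{\epsilon_i}{\nu_i}\ \ (i\ge2).
\end{equation}
The projections onto a subspace $\cE$ and its orthogonal complement are $\Pi_\cE$ and
$\Pi_\cE^\perp$.

\section{Two tools}\label{app:tools}

Let $(W,V)$ satisfy (H1) and (H2). Vectors on the output side of $W$ carry a bar. A
\emph{history} consists of the traces of $W^TW$, $V^TV$ and $WV$, any randomness
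independent of the pair, and finitely many products $Wt$ or $V\bar t$ whose arguments
are determined by what precedes them. Let $\cE$ and $\bar\cE$ be subspaces of bounded
dimension, determined by the history, that contain all the arguments and results on
their respective sides.

\begin{lemma}\label{lem:sym}
Let the vectors below be determined by the history, with $q,q'\perp\cE$ and
$\bar q,\bar q'\perp\bar\cE$.
\begin{enumerate}
\item[(S1)] Each of $\ip{\bar t}{Wq}$, $\ip{\bar q}{Wt}$ and $\ip{t}{V\bar q}$ is
$O_P(n^{-1/2})$ times the product of the norms of its two vectors.
\item[(S2)] For $A=WV$ or $A=V^TV$,
\[
\ip{\bar q}{A\bar q'}=\frac{\tr A}{n}\ip{\bar q}{\bar q'}
+O_P\big(n^{-1/2}\|\bar q\|\|\bar q'\|\big).
\]
The same holds for $A=W^TW$ with $q,q'$.
\item[(S3)] Let $X=\Pi_\cE^\perp V[\bar t^1,\dots,\bar t^m]$ with $m$ fixed. Using $X$
and auxiliary randomness, one can construct an $n\times m$ standard Gaussian matrix
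$G$, independent of the history, such that
\[
X=\Pi_\cE^\perp G\,\big(I_m+O_P(n^{-1/2})\big)\,(X^TX/n)^{1/2},
\qquad \|\Pi_\cE G\|=O_P(1).
\]
The same holds with $W$ and $\bar\cE$ in place of $V$ and $\cE$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (H1) we may write $(W,V)=(UW_0O^T,OV_0U^T)$ with $U,O$ independent Haar matrices,
independent of $(W_0,V_0)$. Condition on $(W_0,V_0)$. A product is computed by
revealing the action of $O^T$ on one vector of $\cE$ and of $U^T$ on one vector of
$\bar\cE$. A Haar matrix conditioned on finitely many adaptively chosen values of
itself or its inverse is Haar between the orthogonal complements of the vectors
involved~\cite{rangan}. Averaging over the extra information, we find that given the
history the pair is still invariant under all rotations that fix $\cE$ and $\bar\cE$
pointwise.

Thus $q,q'$ may be rotated uniformly in $\cE^\perp$, independently of the pair,
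without changing the laws in question, and likewise $\bar q,\bar q'$ in
$\bar\cE^\perp$. For a uniform unit vector $u$ in dimension $k$, we have
$\E\ip{t}{u}^2\le\|t\|^2/k$, and $\ip{u}{Au}$ has mean $\tr A/k$ and variance
$O(\|A\|^2/k)$. This gives (S1), and (S2) by polarization.

For (S3), the conditional law of $X$ is invariant under rotations of $\cE^\perp$. So
$X=Y(X^TX)^{1/2}$ with $Y$ a uniform orthonormal frame in $\cE^\perp$, completed at
random if $X$ is singular. Such a frame can be realized as
$\Pi_\cE^\perp G\,(G^T\Pi_\cE^\perp G)^{-1/2}$, and
$G^T\Pi_\cE^\perp G/n=I_m+O_P(n^{-1/2})$. \qed
\end{proof}

\begin{lemma}\label{lem:vc}
Let $\omega,\omega_1,\dots,\omega_n$ be independent standard Gaussian vectors of fixed
dimension. Let $\psi_\theta(\omega)$ take values in a fixed finite set and be built
from $\omega$ and a parameter vector $\theta$ by a fixed formula involving sums,
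products, $\tanh$ and $\sg$. Let $\chi(\omega)$ be $1$ or a coordinate of $\omega$.
With high probability, simultaneously for all $\theta$,
\[
\Big|\frac1n\sum_j\chi(\omega_j)\psi_\theta(\omega_j)-\E[\chi\psi_\theta]\Big|
\le\log^2n\,\Big(\sqrt{\P(\psi_\theta\ne0)/n}+1/n\Big).
\]
\end{lemma}

\begin{proof}
The sets $A=\{\psi_\theta=v,\ \pm\chi>t\}$ form a class of finite VC
dimension~\cite{km}. By the relative deviation inequalities of Vapnik and
Chervonenkis~\cite[Theorem~5.1]{bbl}, with high probability the frequency of every
such set differs from its probability by at most
$C(\sqrt{\P(A)\log n/n}+\log n/n)$. Integrate over $0\le t\le2\sqrt{\log n}$ and sum
over the values $v\ne0$. With high probability no $|\chi(\omega_j)|$ exceeds
$2\sqrt{\log n}$, and larger $t$ contribute $O(n^{-2})$ to the expectation. \qed
\end{proof}

Because the bound is uniform, $\theta$ may depend on $\omega_1,\dots,\omega_n$. An
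expectation over a single unit always means that $\theta$ is held fixed.

\section{A single unit}\label{app:unit}

Put $Q_1^{cc'}=\ip{x^c}{x^{c'}}$ and $Q_{i+1}=\frac2\pi\arcsin Q_i$, entrywise. These
matrices have unit diagonal and off-diagonal entries in $(-1,1)$. Fix a layer $i$ and
an input $a$, and write $\epsilon=\epsilon_i$. The index $c$ runs over $T$, except
that $z^c$ and $b^c$ are defined for all inputs.

Let $\omega=(\zeta,\xi,G,\Gamma)$ be standard Gaussian, with $\zeta,\xi$ of fixed
dimension and $\Gamma$ scalar. If $i<M$ then $G=(G^c)_{c\in T}$. If $i=M$ then $G$ is
scalar and $G^c=G$ for all $c$. The old state of the unit and its targets are
described by
\begin{align}
z^c&=\ip{\alpha_c}{\zeta},\qquad b^c=\sg(z^c),\label{eq:U1}\\
\delta^c&=\begin{cases}
\tanh\big(r^c+\epsilon(s_cG^c+\ell_c)\big)-\tanh(r^c),& i<M,\\
\epsilon s_cG,& i=M,\end{cases}\label{eq:U2}
\end{align}
and its new state on input $a$ by
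\begin{equation}\label{eq:U3}
\begin{gathered}
z^\circ=z^a+\sigma(\Gamma+\ell),\qquad
z^\bullet=z^\circ+\sum_c\lambda_c\tanh'(z^c)\,\delta^c,\\
z'=z^\bullet+\sum_c\kappa_c\Delta^c,\qquad\text{where}\quad
\Delta^c=\sg(\tanh z^c+\delta^c)-b^c .
\end{gathered}
\end{equation}
Here $r^c$, $\ell_c$ and $\ell$ are linear forms in $(b,\xi)$, $(b,\xi,G)$ and
$(\zeta,b)$ respectively. Put $d=\sg(z')-b^a$ and $d^\circ=\sg(z^\circ)-b^a$. We call
the parameters, which depend on $n$, \emph{regular} if:
\begin{itemize}
\item $\ip{\alpha_c}{\alpha_{c'}}\to Q_i^{cc'}$ for all pairs of inputs;
\item $|s_c|\asymp1$, the coefficients of $r^c$ are bounded, and those of $\ell_c$ and
$\ell$ are negligible;
\item $\lambda_c$ and $\kappa_c$ are bounded;
\item for $i=1$, $\sigma=\kappa_c=0$; for $i\ge2$, $\sigma\asymp\nu_i$, and
$|\kappa_a|\asymp1$ if $a\in T$.
\end{itemize}
For random parameters these conditions are understood in probability.

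Let $p=1/\sqrt{2\pi}$. Let $m_c=s_c\tanh'(r^c)$ if $i<M$, and $m_c=s_c$ if $i=M$. For
$a\in T$ let $\iota=0$ if $i=1$, and $\iota=\sg(\kappa_a)$ otherwise. Finally, $\E_c$
denotes expectation conditional on $z^c=0$, with $b^c$ replaced by an independent fair
sign.

\begin{lemma}\label{lem:unit}
For regular deterministic parameters the following hold.
\begin{enumerate}
\item[(a)] $\P(\Delta^c\ne0)=p\epsilon\,\E_c|m_cG^c|+o(\epsilon)$ and
$\E[G^{c'}\Delta^c]=2p\epsilon\,\E_c[m_c]\,\E[G^cG^{c'}]+o(\epsilon)$. For $c\ne c'$,
$\P(\Delta^c\Delta^{c'}\ne0)=O(\epsilon^2)$.
\item[(b)] If $i=1$, then
$\P(d\ne0)=p\epsilon\,\E_a|\sum_c\lambda_c\tanh'(z^c)m_cG^c|+o(\epsilon)$. If $i\ge2$,
then $\P(d^\circ\ne0)=\sigma/\pi+o(\sigma)$ and $\P(d\ne d^\circ)=O(\epsilon)$.
\item[(c)] $\E[G^{c'}d^\circ]=0$ and
$\E[G^{c'}d]=\epsilon\sum_c\mu_c\E[G^cG^{c'}]+o(\epsilon)$, where
\[
\mu_a=p\,(2\lambda_a+\iota)\,\E_a[m_a]\quad(a\in T),\qquad
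|\mu_c|\le C_0|s_c|\big(|\lambda_c|+|\kappa_c|\big)\quad(c\ne a),
\]
and $C_0$ depends only on $Q_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Passing to subsequences, we may assume that the bounded parameters converge. We may
discard the event $\|(\zeta,\xi,G)\|>\log n$, whose contributions are smaller than any
power of $n$. With $B=1+\|\xi\|+\|G\|$ we have $|\delta^c|\le C\epsilon B$ and
$\delta^c/\epsilon-m_cG^c\to0$.

\emph{Requested flips.} Split $\zeta$ into its component along $\alpha_c$ and an
independent remainder, and substitute $z^c=\epsilon t$. The density of $z^c$ is
bounded, and its value at $\epsilon t$ tends to $p$. For almost every value of the
remaining variables, the other pre-activations have nonzero limits, because
$|Q_i^{cc'}|<1$. So the other bits are eventually constant and the other
$\Delta^{c'}$ are eventually zero. The event $\Delta^c\ne0$ forces $|t|\le CB$, and in
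the limit it becomes $|t|<-b^cm_cG^c$, with $b^c=\sg(t)$. Suppose that $|H|\le CB$, and
that under this substitution $H$ converges almost everywhere to some $H_*$ that
depends on $t$ only through $b^c$. Dominated convergence gives
\begin{equation}\label{eq:boundary}
\E[H;\,\Delta^c\ne0]=2p\epsilon\,\E_c\big[H_*\,(-b^cm_cG^c)_+\big]+o(\epsilon).
\end{equation}
If $Y$ is linear in $G$, symmetry gives $\E_GY_+=\frac12\E_G|Y|$ and
$\E_G[G^{c'}Y_+]=\frac12\E_G[G^{c'}Y]$. Taking $H=1$ and $H=-2b^cG^{c'}$ proves the
first two claims of (a). The third holds because $(z^c,z^{c'})$ has a bounded density
and is independent of $B$.

\emph{Noise.} For $i\ge2$, the same argument with $z^a=\sigma t$ gives
$\P(d^\circ\ne0)=p\sigma\E|\Gamma|+o(\sigma)=\sigma/\pi+o(\sigma)$. Since $d^\circ$ does
not involve $G$, we have $\E[G^{c'}d^\circ]=0$.

\emph{The layer's own update.} Let $D=(z^\bullet-z^\circ)/\epsilon$. Then $|D|\le CB$,
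and $D$ has the same limit as $D_*=\sum_c\lambda_c\tanh'(z^c)m_cG^c$. We claim that
\begin{equation}\label{eq:own}
\begin{aligned}
\P(\sg z^\bullet\ne\sg z^\circ)&=p\epsilon\,\E_a|D_*|+o(\epsilon),\\
\E\big[G^{c'}(\sg z^\bullet-\sg z^\circ)\big]&=2p\epsilon\,\E_a[G^{c'}D_*]+o(\epsilon).
\end{aligned}
\end{equation}
For $i=1$ this is the argument for~\eqref{eq:boundary}, with $z^a=\epsilon t$ and $D_*$
in place of $m_cG^c$. For $i\ge2$, integrate over $\Gamma$ first. With $\varphi$ the
standard normal density,
\[
\E_\Gamma[\sg z^\bullet-\sg z^\circ]=\frac{2\epsilon D}{\sigma}\int_0^1
\varphi\Big(\frac{z^a}\sigma+\ell+\frac{u\epsilon D}\sigma\Big)\,du ,
\]
and the conditional probability that the signs differ is half the absolute value of
this expression. Now substitute $z^a=\sigma t$. Outside the discarded event,
$\ell+u\epsilon D/\sigma\to0$ uniformly, by~\eqref{eq:negl}. The density $\varphi(t)$
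gives mass $\frac12$ to each value of $b^a=\sg(t)$, so dominated convergence
gives~\eqref{eq:own}. Since $z'=z^\bullet$ unless some $\kappa_c\Delta^c\ne0$, this and
(a) prove (b).

\emph{The pushes.} It remains to compute $\E H$ for
$H=G^{c'}(\sg z'-\sg z^\bullet)$ and $i\ge2$. By (a) we may add the contributions of
the events $\Delta^c\ne0$, with an error $o(\epsilon)$ from their overlaps.

On the event $\Delta^a\ne0$ we have $z'\to-2\kappa_ab^a$ and
$z^\bullet/\sigma\to\Gamma$. Hence $H_*=G^{c'}(-\iota b^a-\sg\Gamma)$. The term with
$\Gamma$ has mean zero, so by~\eqref{eq:boundary} the contribution is
$p\epsilon\,\iota\,\E_a[m_a]\,\E[G^aG^{c'}]+o(\epsilon)$.

On the event $\Delta^c\ne0$ with $c\ne a$ we have $H_*=G^{c'}J_c$, where
$J_c=\sg(z^a-2\kappa_cb^c)-b^a$. The contribution is
$-p\epsilon\,\E_c[b^cm_cJ_c]\,\E[G^cG^{c'}]+o(\epsilon)$.

Adding~\eqref{eq:own}, we obtain the stated $\mu_a$, and for $c\ne a$,
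\[
\mu_c=2p\lambda_c\,\E_a[\tanh'(z^c)m_c]-p\,\E_c[b^cm_cJ_c].
\]
Here $|m_c|\le|s_c|$, and $J_c=0$ unless $|z^a|\le2|\kappa_c|$. Given $z^c=0$, the
density of $z^a$ is bounded in terms of $Q_i$. This proves (c). \qed
\end{proof}

Since the lemma holds along every regular sequence, it holds for random regular
parameters with $o_P$ and $O_P$ in place of $o$ and $O$.

\section{The three passes through the network}\label{app:passes}

\begin{proposition}\label{prop:form}
Fix an input $a$. On an enlarged probability space, each layer $i$ has independent
standard Gaussian vectors $\omega_1,\dots,\omega_n$ and random regular parameters with
the following property. With high probability, for every $j$, the $j$-th coordinates
of $z_i^c$, $\hat h_i^c-h_i^c$ and $z_i'^{\,a}$ equal the values of $z^c$, $\delta^c$
and $z'$ at $\omega_j$. Moreover:
\begin{enumerate}
\item[(i)] $|\lambda_c|\le\eta_i$, and $s_c=e^c$ in layer $M$;
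\item[(ii)] if $a\in T$, then $\lambda_a=\eta_i+o_P(1)$, and for $i\ge2$ we have
$\kappa_a>0$ with high probability;
\item[(iii)] $|\kappa_c|\le C\bar\eta+o_P(1)$ for $c\ne a$, where $C$ depends only on
$M$, $K$ and the inputs.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the symbols of Appendix~\ref{app:unit} also for the vectors in $\mathbb R^n$
formed by their values at $\omega_1,\dots,\omega_n$. When we consider the pair
$(W,V)=(W_{i+1},V_{i+1})$, plain symbols refer to layer $i$ and barred symbols to
layer $i+1$, and $\epsilon=\epsilon_i$, $\nu=\nu_i$. Apart from $W_1$ and $\sqrt n\,w$,
all Gaussian vectors are produced by (S3). Each is therefore independent of these two
and of everything constructed before it.

\medskip\noindent\emph{Step 1: the forward pass and the reconstructions.}
In layer 1, \eqref{eq:U1} holds with $\alpha_c=x^c$ and with the rows of $W_1$ as the
$\zeta$'s. If it holds in layer $i$, then Lemma~\ref{lem:vc} and the arcsine formula
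give $\ip{b^c}{b^{c'}}/n\to Q_{i+1}^{cc'}$. By (S2) and (S3) with
$\cE=\bar\cE=\{0\}$, it then holds in layer $i+1$.

For $i<M$, the bits $b^c$ and the coordinates of $\zeta,\xi,G$ are linearly independent
functions of $\omega$, because the bits jump on distinct hyperplanes. For $i=M$ we need
this only for $b$ and $\zeta$. By Lemma~\ref{lem:vc}, the law of large numbers and
compactness in $(\alpha_c)$, the Gram matrix of the corresponding vectors in
$\mathbb R^n$ has all its eigenvalues $\asymp n$. Their entries are $\tilde O(1)$. So
these vectors have the following property as soon as they are constructed.
\begin{enumerate}
\item[(D)] Every $q$ in their span has coefficients $O_P(\|q\|/\sqrt n)$ and entries
$\tilde O(\|q\|/\sqrt n)$, uniformly in $q$. Hence a vector with $k$ nonzero entries,
each equal to $\pm2$, has a projection of norm $\tilde O(k/\sqrt n)$ on this span.
\end{enumerate}
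Next compute $r^c=V\bar b^c$. By (S3) these vectors lie in the span of the $b$'s and of
new Gaussian vectors $\xi$. Since $\|r^c\|\le K\sqrt n$, their coefficients are
$O_P(1)$. All arguments and results so far lie in
\[
\cE_0=\spn(b,\xi),\qquad \bar\cE_0=\spn(\bar\zeta,\bar b).
\]
Let $\mathcal F$ be generated by the traces and by everything constructed in this step,
in all layers. It is independent of $w$.

\medskip\noindent\emph{Step 2: the backward pass.}
In layer $M$, \eqref{eq:U2} holds with $G=\sqrt n\,w$ and $s_c=e^c$. Since
$e^c\sim N(y^c,1)$, we have $|s_c|\asymp1$.

Suppose that \eqref{eq:U2} holds in layer $i+1$, where the scale is
$\epsilon_{i+1}=\epsilon^2$. Lemmas~\ref{lem:vc} and~\ref{lem:unit}(a) give
\[
\|\bar\Delta^c\|^2\asymp n\epsilon^2,\qquad
\ip{\bar\Delta^c}{\bar\Delta^{c'}}=\tilde O(n\epsilon^4+1)\quad(c\ne c').
\]
Put $\bar q^c=\Pi_{\bar\cE_0}^\perp\bar\Delta^c$. By (D),
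$\|\bar q^c-\bar\Delta^c\|=\tilde O(\sqrt n\,\epsilon^2)$. So the $\bar q^c$ have norms
$\asymp\sqrt n\,\epsilon$ and negligible pairwise correlations. Before computing any
further product with $V$, we apply (S1) and (S2) to get
\begin{gather}
\|\Pi_{\cE_0}V\bar q^c\|+\|\Pi_{\cE_0}W^T\bar q^c\|=O_P(\epsilon),\label{eq:early1}\\
\ip{\bar q^c}{A\bar q^{c'}}=\frac{\tr A}n\ip{\bar q^c}{\bar q^{c'}}
+O_P(\sqrt n\,\epsilon^2),\qquad A=WV,\ V^TV.\label{eq:early2}
\end{gather}
Now compute $v^c=V\bar\Delta^c$ and put $u^c=\Pi_{\cE_0}^\perp v^c$. Since
$\epsilon=o(\sqrt n\,\epsilon^2)$,
\begin{equation}\label{eq:uv}
\|v^c-u^c\|+\|u^c-V\bar q^c\|=\tilde O(\sqrt n\,\epsilon^2).
\end{equation}
Define $s_c>0$ by
\begin{equation}\label{eq:s}
s_c^2=\frac{\tr(V^TV)}n\cdot\frac{\|\bar\Delta^c\|^2}{n\epsilon^2}.
\end{equation}
Then $s_c\asymp1$, because $\tau_{i+1}^2/K^2\le\tr(V^TV)/n\le K^2$.
By~\eqref{eq:early2} and~\eqref{eq:uv}, the Gram matrix of the $u^c$, divided by
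$n\epsilon^2$, is $\operatorname{diag}(s_c^2)$ plus a negligible matrix. So (S3) gives
new Gaussian vectors $G^c$ with
\begin{equation}\label{eq:u}
u^c=\epsilon\,\Pi_{\cE_0}^\perp\Big(s_cG^c+\sum_{c'}\rho_{cc'}G^{c'}\Big),
\qquad \rho_{cc'}\text{ negligible}.
\end{equation}
Together with~\eqref{eq:uv}, $\|\Pi_{\cE_0}G^c\|=O_P(1)$ and (D), this gives
$v^c=\epsilon(s_cG^c+\ell_c)$, where $\ell_c$ has negligible coefficients.
By~\eqref{eq:targets}, $\hat h_i^c-h_i^c=\tanh(r^c+v^c)-\tanh(r^c)$. This
is~\eqref{eq:U2} in layer $i$.

\medskip\noindent\emph{Step 3: the new forward pass on $x^a$.}
In layer 1, \eqref{eq:update} gives~\eqref{eq:U3} with $\sigma=\kappa_c=0$ and
$\lambda_c=\eta_1\ip{x^c}{x^a}$. Some $\lambda_c$ is nonzero, and the $G^c$ are
independent, so $\P(d\ne0)\asymp\nu_1$ by Lemma~\ref{lem:unit}(b).

Suppose that the proposition holds in a layer $i<M$. Lemmas~\ref{lem:vc}
and~\ref{lem:unit} give
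\begin{equation}\label{eq:d}
\|d\|^2\asymp n\nu,\qquad \ip{G^c}{d}=n\epsilon\,(\mu_c+o_P(1)),
\end{equation}
since the fluctuation $\tilde O(\sqrt{n\nu})$ is $o_P(n\epsilon)$ by~\eqref{eq:negl}.
By~\eqref{eq:update},
\[
\bar z'=\bar z^a+Wd+\sum_c\bar\lambda_c\tanh'(\bar z^c)\odot\bar\delta^c,
\qquad \bar\lambda_c=\eta_{i+1}\ip{b^c}{b^a+d}/n .
\]
The claims about $\bar\lambda_c$ follow. We next show that
\begin{equation}\label{eq:Wd}
Wd=\sum_c\bar\kappa_c\bar\Delta^c+\bar\sigma(\bar\Gamma+\bar\ell),
\end{equation}
where $\bar\ell\in\bar\cE_0$ has negligible coefficients and
\begin{equation}\label{eq:rec}
\bar\kappa_c=\tau_{i+1}\frac{\mu_c}{s_c}+o_P(1),\qquad
\bar\sigma=(1+o_P(1))\frac{\|d\|}{\sqrt n}\asymp\nu_{i+1}.
\end{equation}

The vector $d$ is determined by the current history of $(W,V)$. The arguments and
results in that history lie in
\[
\cE=\cE_0\oplus\spn(u^c),\qquad \bar\cE=\bar\cE_0\oplus\spn(\bar q^c).
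\]
Write $d=d_0+\sum_c\gamma_cu^c+d^\perp$ with $d_0\in\cE_0$ and $d^\perp\perp\cE$. By (D),
$\|\Pi_\cE d\|=\tilde O(\sqrt n\,\nu)$. We also have
$\ip{\Pi_{\cE_0}G^c}{d}=O_P(\sqrt n)=o_P(n\epsilon)$. So~\eqref{eq:u} and~\eqref{eq:d}
give $\ip{u^c}{d}=n\epsilon^2(s_c\mu_c+o_P(1))$, and therefore
\[
\gamma_c=\mu_c/s_c+o_P(1).
\]
We examine the three orthogonal components of $Wd$.

\emph{Along the $\bar q^c$.} By~\eqref{eq:early1},
$\ip{\bar q^c}{Wd_0}=O_P(\epsilon\sqrt n)$. By (S1) for the current history,
$\ip{\bar q^c}{Wd^\perp}=O_P(\epsilon\sqrt n)$. Both are $o_P(n\epsilon^2)$.
By~\eqref{eq:early2} and~\eqref{eq:uv},
\[
\ip{\bar q^c}{Wu^{c'}}=\tau_{i+1}\ip{\bar q^c}{\bar q^{c'}}+o_P(n\epsilon^2).
\]
So this component is $\sum_c(\tau_{i+1}\gamma_c+o_P(1))\,\bar q^c$, and its norm is
$O_P(\sqrt n\,\epsilon)$.

\emph{In $\bar\cE_0$.} By (S1) this component has norm at most
$K\|\Pi_\cE d\|+O_P(\sqrt\nu)=\tilde O(\sqrt n\,\nu)$.

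\emph{Orthogonal to $\bar\cE$.} By (S2) and (H2),
$\|Wd^\perp\|=(1+o_P(1))\|d^\perp\|$. Both $\|\Pi_\cE d\|$ and $\|\Pi_{\bar\cE}Wd\|$ are
$\tilde O(\sqrt n\,\nu)=o_P(\|d\|)$. So this component has norm $(1+o_P(1))\|d\|$. By
(S3) it equals $\bar\sigma\,\Pi_{\bar\cE}^\perp\bar\Gamma$, with a new Gaussian vector
$\bar\Gamma$ and with $\bar\sigma$ as in~\eqref{eq:rec}.

Write the last component as
$\bar\sigma\bar\Gamma-\bar\sigma\Pi_{\bar\cE}\bar\Gamma$. The second term has norm
$O_P(\sqrt\nu)$, so it changes the coefficients of the $\bar q^c$ by $o_P(1)$ and
respects the bound in $\bar\cE_0$. Then replace each $\bar q^c$ by $\bar\Delta^c$, at the
cost of a vector in $\bar\cE_0$ of norm $\tilde O(\sqrt n\,\epsilon^2)$. Call the total
remainder in $\bar\cE_0$ $\bar\sigma\bar\ell$. Its norm is $\tilde O(\sqrt n\,\nu)$, so by
(D) the coefficients of $\bar\ell$ are $\tilde O(\sqrt\nu)$. This proves~\eqref{eq:Wd}
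and~\eqref{eq:rec}.

Finally, insert Lemma~\ref{lem:unit}(c) into~\eqref{eq:rec}. For $a\in T$,
\begin{equation}\label{eq:kappa}
\bar\kappa_a=\tau_{i+1}\,p\,(2\eta_i+\iota)\,\E_a[\tanh'(r^a)]+o_P(1).
\end{equation}
The expectation is $\asymp1$ because $r^a$ has coefficients $O_P(1)$. The factor
$2\eta_i+\iota$ equals $2\eta_1>0$ in layer 1, and by induction it is at least $1$ in
later layers. By (H3), $\bar\kappa_a$ is positive and $\asymp1$. For $c\ne a$,
\[
|\bar\kappa_c|\le K^2C_0\big(\eta_i+|\kappa_c|\big)+o_P(1).
\]
Since $\kappa_c=0$ in layer 1, this gives (iii). The parameters of layer $i+1$ are
regular, and the induction is complete. \qed
\end{proof}

\section{Proof of Theorem 1}

\begin{proof}
Use Proposition~\ref{prop:form} with $N=1$. The sets $S_i$ and $S_i'$ are the supports of
$\Delta$ and $d$, so their sizes follow from Lemmas~\ref{lem:vc}
and~\ref{lem:unit}(a,b).

Let $i\ge2$. All entries of $\delta$ are $\tilde O(\epsilon_i)$, and all entries of
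$\sigma(\Gamma+\ell)$ are $\tilde O(\nu_i)$. For $j\in S_i$ we have
$|\tanh z_j|\le|\delta_j|$ and $\Delta_j=-2b_j$. So~\eqref{eq:U3} gives
\[
\max_{j\in S_i}|z_j'+2\kappa b_j|=\tilde O(\nu_i)=o_P(1).
\]
Since $\kappa>0$ and $\kappa\asymp1$, with high probability $\sg(z_j')=-b_j$ for all
$j\in S_i$.

For~\eqref{eq:fail}, note that $f_i(\hat h_{i-1})=\tanh(z_i+W_i\Delta_{i-1})$. The
derivation of~\eqref{eq:Wd} used only that $d$ is determined by the history, has entries
in $\{0,\pm2\}$, and satisfies~\eqref{eq:d} with $\mu_c=O_P(1)$ and a negligible
$\nu\ge\epsilon$. By Lemmas~\ref{lem:vc} and~\ref{lem:unit}(a), $\Delta_{i-1}$ has these
properties with $\nu=\epsilon_{i-1}$. Applying that derivation directly after Step~2, we
get
\[
W_i\Delta_{i-1}=\tilde\kappa\Delta_i+\tilde\sigma(\tilde\Gamma+\tilde\ell),
\qquad\tilde\sigma^2\asymp\epsilon_{i-1}.
\]
A fraction of the units bounded away from zero satisfy $j\notin S_i$, $|z_{i,j}|\le1$ and
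$1\le|\tilde\Gamma_j|\le2$. On these units
$|f_i(\hat h_{i-1})_j-h_{i,j}|\asymp\tilde\sigma$. So $\|f_i(\hat h_{i-1})-h_i\|$ is at
least of order $\sqrt{n\epsilon_{i-1}}=\sqrt n\,\epsilon_i^{1/4}$, while
$\|\hat h_i-h_i\|=O_P(\sqrt n\,\epsilon_i)$. The triangle inequality
gives~\eqref{eq:fail}. \qed
\end{proof}

\section{Proof of Theorem 2}

\begin{proof}
We work in layer $M$, where $w=G/\sqrt n$ and $\sqrt n\,\epsilon_M=\hat\eta$. For any $N$
and $a$, we have $F'(x^a)-F(x^a)=\ip Gd/\sqrt n$. The function $d-d^\circ$ is nonzero with
probability $O_P(\epsilon_M)$, and $1/(n\epsilon_M)$ is negligible. Applying
Lemmas~\ref{lem:vc} and~\ref{lem:unit} to $d-d^\circ$ and to $d^\circ$ separately gives
\begin{equation}\label{eq:top}
F'(x^a)-F(x^a)=\hat\eta\Big(\sum_c\mu_c+o_P(1)\Big)+\mathcal N,\qquad
\mathcal N=\frac{\ip G{d^\circ}}{\sqrt n}=\tilde O(\sqrt{\nu_M}).
\end{equation}
Now let $N=1$. In the same way, Lemma~\ref{lem:unit}(a) gives
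$R=\ip G\Delta/\sqrt n=\hat\eta(2pe+o_P(1))$. By Proposition~\ref{prop:form},
$\mu=p(2\eta_M+1)e+o_P(1)$. Since $|e|\asymp1$, the first term of~\eqref{eq:top} is
$(\frac12+\eta_M+o_P(1))R$.

To find the law of $\mathcal N$, put $D_t=\sg(z+t\Gamma)-b\in\mathbb R^n$ for $t>0$. A
coordinate of $d^\circ-D_\sigma$ is nonzero only if
$|z+\sigma\Gamma|\le\sigma|\ell|$. For a single unit, the probability of this event is
$\sigma$ times a negligible factor, and the difference does not involve $G$. So
Lemma~\ref{lem:vc} gives
\[
\mathcal N=\ip G{D_\sigma}/\sqrt n+o_P(\sqrt{\nu_M}).
\]

The parameter $\sigma$ depends on $G$, but to leading order only through $e$. To see
this, restore the layer indices. Put $\vartheta_i=\E_a[\tanh'(r)]$ in layer $i<M$, and
$\vartheta_M=1$. These numbers are $\mathcal F$-measurable. By Lemmas~\ref{lem:vc}
and~\ref{lem:unit}(a,b) together with~\eqref{eq:s} and~\eqref{eq:rec}, the following hold
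up to factors $1+o_P(1)$:
\begin{gather*}
s_M=e,\qquad s_{i-1}^2=\frac4\pi\,\frac{\tr(V_i^TV_i)}n\,\vartheta_i|s_i|,\\
\sigma_2^2=\frac4\pi\,\eta_1\vartheta_1s_1\epsilon_1,\qquad
\sigma_{i+1}^2=\frac4\pi\,\sigma_i\quad(i\ge2).
\end{gather*}
Hence $\sigma=(1+o_P(1))\sigma_*$, where $\sigma_*\asymp\nu_M$ is determined by
$\mathcal F$ and $e$.

The vector $G$ is independent of $(\mathcal F,\Gamma)$, and $e=y-\ip Gb/\sqrt n$. Let
$\tilde G$ be obtained from $G$ by resampling its component along $b$. Then $\tilde G$ is
standard Gaussian and independent of $(\mathcal F,\Gamma,e)$, and
$\ip{G-\tilde G}{D_\sigma}/\sqrt n=O_P(\nu_M)$.

The support of $D_t$ increases with $t$, and its nonzero entries are $-2b_j$. So, given
$(\mathcal F,\Gamma,e)$, the process $t\mapsto\ip{\tilde G}{D_t}$ has independent centered
Gaussian increments. Its variance is $\|D_t\|^2=(4/\pi+o_P(1))\,nt$, uniformly for
$\sigma_*/2\le t\le2\sigma_*$. Apply Kolmogorov's maximal inequality on
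$[(1-\rho)\sigma_*,(1+\rho)\sigma_*]$, and let $\rho\to0$ after $n\to\infty$. This gives
$\ip{\tilde G}{D_\sigma-D_{\sigma_*}}=o_P(\sqrt{n\nu_M})$. Therefore
\[
\mathcal N=\varsigma\,(Z+o_P(1)),\qquad
\varsigma=\frac{\|D_{\sigma_*}\|}{\sqrt n}\asymp\sqrt{\nu_M},\qquad
Z=\frac{\ip{\tilde G}{D_{\sigma_*}}}{\|D_{\sigma_*}\|}.
\]
On the event $D_{\sigma_*}=0$, whose probability tends to zero, let $Z$ be a coordinate of
$\tilde G$. Then $Z$ is standard normal and independent of $e$. Since
$\sqrt{\nu_M}=\epsilon_M^{2/4^M}\asymp n^{-(1+2\beta)/4^M}$, this proves~\eqref{eq:half}.

We have $|R|\asymp n^{-\beta}$, and $\beta<(1+2\beta)/4^M$ exactly when $\beta<\beta_*$. In
that case $\varsigma/R\to0$. If $\beta>\beta_*$, then
$F'(x)-F(x)=\varsigma(Z+o_P(1))=o_P(1)$. With high probability the loss then decreases if
and only if $eZ>0$, and this event has probability $\frac12$.

For the last claim, the sign of $\tau_i$ was used only in~\eqref{eq:kappa}. If
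$\eta_2=\dots=\eta_M=0$ and $|\tau_i|\ge1/K$, that equation shows by induction that in layer
$i$ we have $|\kappa|\asymp1$ and $\iota=\prod_{k=2}^i\sg(\tau_k)$. The parameters remain
regular, and $\mu=p\iota e$ in layer $M$. The rest of the proof is unchanged. \qed
\end{proof}

\section{Proof of Theorem 3}

\begin{proof}
Use~\eqref{eq:top}. Since $\beta<\beta_*$, the ratio $\mathcal N/\hat\eta$ is negligible. If
$a\in T$, Lemma~\ref{lem:unit}(c) and Proposition~\ref{prop:form}(i,ii) give
$\mu_a=p(1+2\eta_M)e^a+o_P(1)$. If $a\notin T$, this term is absent and $e^a=0$. For
$c\ne a$, the same lemma and parts (i) and (iii) of the proposition give
\[
|\mu_c|\le C_0|e^c|\big(\eta_M+|\kappa_c|\big)\le C\bar\eta|e^c|+o_P(1).
\]
Summing over $c$ proves the inequality.

Take $\hat\eta=\sqrt{2\pi}$ and $\eta_2=\dots=\eta_M=0$. For each fixed $\eta_1>0$,
\[
\max_a|F'(x^a)-F(x^a)-e^a|\le\sqrt{2\pi}\,C\eta_1\sum_{c\in T}|e^c|+o_P(1).
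\]
The errors $e^c$ are $O_P(1)$ and do not depend on $\eta_1$. A diagonal argument therefore
gives a sequence $\eta_1\to0$ along which the left side tends to zero in probability. \qed
\end{proof}

\end{document}
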